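\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}
\newcommand{\ejac}{\varepsilon_{\mathsf{Jacobi}}}

\title{Higher-Order Diffusion Sampling via One Analytic Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Li, Zhou, Wei and Chen for their $K$-th order diffusion sampler. After $T$ steps in $\R^d$, its total-variation error is of order
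$$d^{K+2}/T^{K}$$
up to logarithmic factors, plus terms linear in the score and Jacobian errors. We recover the bound with the same logarithmic factors and the same range of $T$. The proof treats one step at a time, and combines one bound on the complexified log-density with one contraction inequality. The original proof tacitly takes the step maps to be injective. We show that this can be dispensed with if the scores are exact, if the data radius is moderate, or if the initial guess is rescaled. We also show that the statement is false when no such condition is imposed.
\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model generates a sample by numerically reversing a process that turns data into noise. Its cost is the number of score evaluations, and higher-order ODE solvers are a standard way to lower that cost. Their error analysis is classical for smooth vector fields, but becomes long when the data distribution is nearly arbitrary. This paper shows that, in suitable units, the classical analysis is almost all one needs.

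\subsection{Higher-order samplers and their analysis}

\citet{li2025faster} introduced a sampler, HEROISM, that interpolates the probability flow ODE at $K$ nodes per step and refines the nodal values by Picard iteration. Their Theorem~1 shows that, with accurate scores, $\widetilde O(d^{1+2/K}\varepsilon^{-1/K})$ steps reach total-variation (TV) accuracy $\varepsilon$, provided the number of steps $T$ also obeys $T\gtrsim d^2\log^3T$. The data need only have polynomially bounded support.

Their proof uses eleven lemmas. It follows a density ratio along the whole run of the sampler, which requires a stopping time, a four-way partition of the initial points, and a proof that the run stays where the density is not too small. Time derivatives of the score are bounded by an induction on power-series coefficients. \citet{wei2026higher} extend the result to Chebyshev nodes and growing $K$ along the same outline. We know of no other proof.

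\subsection{Main contributions}

Our proof occupies Section~\ref{sec:analysis} and Appendix~\ref{app:lemmas}, and invokes only textbook facts. It has three parts.
\begin{itemize}
\item \emph{One step at a time.} By data processing, each step may be started from the true marginal. This removes the stopping time, the partition, and all tracking of densities across steps.
\item \emph{One local estimate.} We choose units in which, near a typical point, the log-density varies by at most $1$ on a complex ball of constant radius. Cauchy's inequality then supplies all local bounds on the score, its space and time derivatives, and the density ratios.
\item \emph{One recursion.} The position error plus $d$ times the Jacobian error contracts under refinement. The same quantity bounds the TV error of the step.
\end{itemize}

One qualification is necessary. The original proof uses the change-of-variables formula for injective maps \citep[proof of Lemma~6]{li2025faster}, although injectivity is not among its hypotheses. Proposition~\ref{prop:counter} shows that the theorem, read with no such condition, is false. We therefore prove it under that tacit hypothesis, and also without it in three natural cases. Appendices~\ref{app:inj} and~\ref{app:counter} deal only with this issue and have no counterpart in the original proof.

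\subsection{Other related work}

Joint analyticity of the score in space and noise level, obtained by complex reweighting of the posterior, is due to \citet{gao2026local}. \citet{gao2026regularity} give radii with explicit dimension dependence and continue the exact flow to complex time, and \citet{wang2026score} use complex time for exact Picard iterates. Our Lemma~\ref{lem:analytic} is a simple version of this idea, proved here in full. Summing one-step TV errors is also known; see \citet{liang2025low} and \citet{zhou2026flow}, who treat first-order schemes and verify injectivity under their own assumptions. Appendix~\ref{app:inj} adapts the pointwise Sobolev inequality of \citet{hajlasz1996}, in the manner of \citet{crippa2008}. What we add is the reduction of the whole theorem to one estimate and one recursion, together with the treatment of the initial guess and of injectivity. For high-order samplers under other assumptions on the score estimates, see \citet{huang2025fast} and \citet{gatmiry2026}.

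\section{Preliminaries}

\paragraph{The forward process.}
Given $\beta_1,\dots,\beta_T\in(0,1)$, put $\alpha_t=1-\beta_t$ and $\overline\alpha_t=\alpha_1\cdots\alpha_t$. For independent $X_0\sim p_{\mathsf{data}}$ and $Z\sim\mathcal N(0,I_d)$, let
\[
\overline X_\tau=\sqrt{1-\tau}\,X_0+\sqrt\tau\,Z,\qquad 0<\tau<1 .
\]
The law $q_t$ of $\overline X_{1-\overline\alpha_t}$ is the law of the forward process $X_t$ after $t$ steps.

\paragraph{The score and the probability flow ODE.}
The score is $s^\star_\tau=\nabla\log p_{\overline X_\tau}$, and $s_\tau$ denotes its estimate. The probability flow ODE \citep{song2021} reads
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm d\tau}\frac{x_\tau}{\sqrt{1-\tau}}=-\frac{s_\tau^\star(x_\tau)}{2(1-\tau)^{3/2}} .
\end{equation}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm on $\R^d$ or $\mathbb C^d$ and for the induced norms of linear and multilinear maps. The Jacobian of a map $F$ is $\nabla F$, and $F_\#q$ is the image of the law $q$ under $F$. The notation $f\lesssim g$, or $f=O(g)$, means $\|f\|\le Cg$. Constants $C$ may change from line to line. They may depend on $K$ and on the constants $c_0,c_1,c_R$ below, but not on $d$, $T$, the data or the score estimates.

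\section{Algorithm}

We recall the sampler of \citet{li2025faster}. For $2\le t\le T$, let $\tau_{t,0}>\dots>\tau_{t,K-1}$ be equally spaced nodes from $1-\overline\alpha_t$ to $1-\overline\alpha_{t-1}$. For $K=1$ the only node is $1-\overline\alpha_t$. Let $\psi_0,\dots,\psi_{K-1}$ be their Lagrange basis polynomials.

\paragraph{Successive refinement.}
Given $x\in\R^d$, set $x^{(0)}_\tau=x$ for $\tau\in[1-\overline\alpha_{t-1},1-\overline\alpha_t]$, and for $0\le n<N$ let
\begin{equation}\label{eq:update}
\frac{x^{(n+1)}_\tau}{\sqrt{1-\tau}}=\frac{x}{\sqrt{1-\tau_{t,0}}}+\sum_{i=0}^{K-1}\Big(\int_\tau^{\tau_{t,0}}\psi_i\Big)\frac{s_{\tau_{t,i}}\big(x^{(n)}_{\tau_{t,i}}\big)}{2(1-\tau_{t,i})^{3/2}} .
\end{equation}

\paragraph{Algorithm description.}
The step map is $\Phi_t(x)=x^{(N)}_{1-\overline\alpha_{t-1}}$. The sampler draws $Y_T\sim\mathcal N(0,I_d)$, computes $Y_{t-1}=\Phi_t(Y_t)$ for $t=T,\dots,2$, and returns $Y_1$. Let $p_t$ be the law of $Y_t$. Our analysis also covers the variant with the \emph{rescaled start} $x^{(0)}_\tau=\sqrt{(1-\tau)/(1-\tau_{t,0})}\,x$.

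\begin{remark}
The factor $2$ in \eqref{eq:update} is required by \eqref{eq:ode}. Its absence from the update printed in \citet{li2025faster} is a misprint; it is present in \citet{wei2026higher}.
\end{remark}

\section{Main theory}

\subsection{Assumptions}

The schedule and the assumptions are those of \citet{li2025faster}. With $\kappa=c_1(\log T)/T$,
\[
\beta_1=T^{-c_0},\qquad \beta_t=\kappa\min\{\beta_1(1+\kappa)^t,1\}\quad(t\ge2).
\]
Here $c_0>0$ is a constant and $c_1$ is a large enough constant; $c_1\ge4(c_0+c_R+K+1)$ suffices.

\begin{assumption}\label{as:data}
$\|X_0\|\le T^{c_R}$ almost surely, where $c_R>0$ is an arbitrary constant.
\end{assumption}

The estimation errors are measured at the iterates \eqref{eq:update} started from $x$. Summing over $0\le i<K$ and $0\le n<N$, put
\[
\varepsilon_{\mathsf{score},t}^2(x)=\sum_{i,n}\big\|(s_{\tau_{t,i}}-s^\star_{\tau_{t,i}})(x^{(n)}_{\tau_{t,i}})\big\|^2,\qquad
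\varepsilon_{\mathsf{Jacobi},t}^2(x)=\sum_{i,n}\big\|(\nabla s_{\tau_{t,i}}-\nabla s^\star_{\tau_{t,i}})(x^{(n)}_{\tau_{t,i}})\big\|^2 .
\]

\begin{assumption}\label{as:score}
$\sum_{t}\E_{x\sim q_t}[\varepsilon^2_{\mathsf{score},t}(x)]\le TNK\esc^2$.
\end{assumption}

\begin{assumption}\label{as:jac}
The score estimates are continuously differentiable, and $\sum_{t}\E_{x\sim q_t}[\varepsilon^2_{\mathsf{Jacobi},t}(x)]\le TNK\ejac^2$.
\end{assumption}

\subsection{Convergence guarantees}

\begin{theorem}\label{thm:main}
Fix an integer $K\ge1$ and let Assumptions~\ref{as:data}--\ref{as:jac} hold. Let $T\ge\max\{2,C_2d^2\log^3T\}$ and $N=\lceil C_3\log T\rceil$, where $C_2,C_3$ are large enough constants. Then, for a constant $C_1$,
\begin{equation}\label{eq:main}
\TV(q_1,p_1)\le C_1d^2\Big(\frac{d\log^2T}{T}\Big)^K\log^2T+C_1\sqrt{d\log^4T}\,\esc+C_1d(\log^{3/2}T)\,\ejac
\end{equation}
holds in each of the following cases:
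\begin{itemize}
\item[(a)] the maps $\Phi_t$ are injective;
\item[(b)] the scores are exact;
\item[(c)] $\|X_0\|\le T/(d^{3/2}\log^2T)$ almost surely;
\item[(d)] the rescaled start is used.
\end{itemize}
\end{theorem}

Case (a) is Theorem~1 of \citet{li2025faster} with the tacit hypothesis of its proof written out. Case (b) gives their iteration complexity with no extra hypothesis. Case (c) includes every distribution on $[-1,1]^d$. Case (d) shows that, after a cost-free change of the initial guess, Assumptions~\ref{as:data}--\ref{as:jac} alone suffice. With the original guess they do not.

\begin{proposition}\label{prop:counter}
Let $d=1$, $K=2$, $c_R\ge5$ and $X_0\equiv T^{c_R}$, and use the start $x^{(0)}_\tau=x$. There are continuously differentiable score estimates for which, as $T\to\infty$, the right side of \eqref{eq:main} tends to $0$ while $\TV(q_1,p_1)\to1$.
\end{proposition}

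\section{Main analysis}\label{sec:analysis}

Taking $C_2$ large forces $T$ to be large, which we use without further mention.

\subsection{Additional notation}

Fix a step $t$. Write $\tau_0=1-\overline\alpha_t$ and $L=C_4d\log T$, with $C_4$ a large constant. We replace $(\tau,x)$ by variables $(u,y)$ defined by
\[
\tau=\tau_0-\frac{\tau_0(1-\tau_0)}{L}u,\qquad y=\sqrt{\frac{L}{\tau_0m(u)}}\;x,\qquad\text{where } m(u)=\frac{1-\tau}{1-\tau_0}=1+\frac{\tau_0u}{L}.
\]
The step becomes the interval $0\le u\le\eta$, where $\eta=L\beta_t/(\alpha_t\tau_0)$. The variable $\overline X_\tau$ becomes $U+\sqrt{V(u)}\,Z$, where
\[
U=\sqrt{L(1-\tau_0)/\tau_0}\,X_0,\qquad V(u)=\frac{L-(1-\tau_0)u}{m(u)},\qquad V'(u)=-\frac1{m(u)^2}.
\]
Its density is
\[
\rho_u=(2\pi V(u))^{-d/2}f_u,\qquad f_u(y)=\E\exp\Big(-\frac{\|y-U\|^2}{2V(u)}\Big).
\]
The heat equation $\partial_u\rho_u=\frac12V'\Delta\rho_u$ can be written as
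\begin{equation}\label{eq:cont}
\partial_u\rho_u+\operatorname{div}(\rho_ub_u)=0,\qquad b_u=\frac{\nabla\log\rho_u}{2m(u)^2}.
\end{equation}

Let $u_i$ be the nodes in the new variable, and $\gamma_i(u)$ the integral of their $i$-th Lagrange polynomial over $[0,u]$. By scaling, $|\gamma_i(u)|\lesssim\eta$ on $[0,\eta]$. Multiplying \eqref{eq:update} by $\sqrt{L(1-\tau_0)/\tau_0}$, and then differentiating in the starting point $y$, gives
\begin{align}
y^{(n+1)}_u&=y+\sum_i\gamma_i(u)\,(b_{u_i}+E_i)(y^{(n)}_{u_i}),& y^{(0)}_u&=\lambda_uy,\label{eq:y}\\
J^{(n+1)}_u&=I+\sum_i\gamma_i(u)\,(\nabla b_{u_i}+\nabla E_i)(y^{(n)}_{u_i})\,J^{(n)}_{u_i},& J^{(0)}_u&=\lambda_uI.\label{eq:J}
\end{align}
Here $\lambda_u=m(u)^{-1/2}$, or $\lambda_u=1$ for the rescaled start, so $0\le1-\lambda_u\le\tau_0\eta/L$. The error field is
\[
E_i(y)=\frac{\sqrt{\tau_0/L}}{2m(u_i)^{3/2}}\,(s_{\tau_{t,i}}-s^\star_{\tau_{t,i}})\big(\sqrt{\tau_0m(u_i)/L}\;y\big).
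\]
In these variables the step map is $\Phi(y)=y^{(N)}_\eta$. We measure the estimation error of the step by
\begin{equation}\label{eq:xi}
\xi(y)=\eta\max_{i<K,\,n<N}\Big\{\|E_i(y^{(n)}_{u_i})\|+d\,\|\nabla E_i(y^{(n)}_{u_i})\|\Big\}
\le\frac\eta L\Big(\sqrt L\,\varepsilon_{\mathsf{score},t}(x)+d\,\varepsilon_{\mathsf{Jacobi},t}(x)\Big).
\end{equation}
Finally, let $Y\sim\rho_0$, and let $R\le\sqrt L\,T^{c_R+c_0/2}$ be the essential supremum of $\|U\|$. Call $y$ \emph{typical} if $f_0(y)\ge e^{-L}$.

\subsection{Preliminary facts}

The following three lemmas are proved in Appendix~\ref{app:lemmas}. The first concerns the schedule.

\begin{lemma}\label{lem:schedule}
$\TV(q_T,p_T)\le T^{-K}$, and $\eta\le8\kappa L$ at every step.
\end{lemma}

Since $T\ge C_2d^2\log^3T$, it follows that
\begin{equation}\label{eq:eta}
\eta\lesssim\frac{d\log^2T}{T}\lesssim\sqrt{\frac{\log T}{T}},\qquad d\eta\lesssim\frac1{\log T}.
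\end{equation}

The second lemma shows that most points are typical, and records crude global bounds.

\begin{lemma}\label{lem:typical}
We have $\Prob(f_0(Y)<e^{1-L})\le T^{-K-1}$. If $y$ is typical, then $\|y\|\le R+2L$, and for all $u\in[0,\eta]$ and $w\in\R^d$,
\[
\|b_u(y+w)\|\le2(1+\|w\|),\qquad\|\nabla b_u(y+w)\|\le1+R^2 .
\]
\end{lemma}

The third lemma is the source of all local regularity.

\begin{lemma}\label{lem:analytic}
There is an absolute constant $r>0$ such that, for every typical $y$, the function $\log(\rho_u(y+w)/\rho_0(y))$ extends holomorphically to $\{(u,w)\in\mathbb C\times\mathbb C^d:|u|,\|w\|<2r\}$, with modulus at most $1$. Consequently $b_u$, $\nabla b_u$ and $\nabla^2b_u$ are $O(1)$ at $y+w$ whenever $|u|,\|w\|\le r$.
\end{lemma}

\subsection{Main steps for proving Theorem~\ref{thm:main}}

\paragraph{Step 1: reducing to a single step.}
Applying the same map to two laws cannot increase their TV distance. Hence $\TV(p_{t-1},q_{t-1})\le\TV(p_t,q_t)+\TV((\Phi_t)_\#q_t,q_{t-1})$, and Lemma~\ref{lem:schedule} gives
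\begin{equation}\label{eq:telescope}
\TV(p_1,q_1)\le T^{-K}+\sum_{t=2}^T\TV\big((\Phi_t)_\#q_t,q_{t-1}\big).
\end{equation}
The $t$-th summand equals $\TV(\Phi_\#\rho_0,\rho_\eta)$. Put
\[
Q(y)=\frac{\rho_\eta(\Phi(y))\,|\det\nabla\Phi(y)|}{\rho_0(y)} .
\]
If $\Phi$ is injective on a Borel set $A$, the area formula gives $\int_B\rho_\eta\ge\E[Q(Y);\,Y\in A,\ \Phi(Y)\in B]$ for every Borel set $B$. Subtracting this from $\Prob(\Phi(Y)\in B)$ and maximizing over $B$ yields
\begin{equation}\label{eq:onestep}
\TV(\Phi_\#\rho_0,\rho_\eta)\le\Prob(Y\notin A)+\E\big[(1-Q(Y))_+;\,Y\in A\big].
\end{equation}
For a small constant $c>0$, define the good set
\[
G=\{y:\ y\text{ is typical and }\xi(y)\le c\}.
\]
In Steps 2--4 we fix $y\in G$ and write $\xi=\xi(y)$. These steps do not use injectivity.

\paragraph{Step 2: the exact trajectory.}
Define $y^\star_u$ and $J^\star_u$ by
\[
\partial_uy^\star_u=b_u(y^\star_u),\qquad\partial_uJ^\star_u=\nabla b_u(y^\star_u)J^\star_u,\qquad y^\star_0=y,\quad J^\star_0=I .
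\]
By Lemma~\ref{lem:analytic}, the right sides are holomorphic, $O(1)$ and $O(1)$-Lipschitz on a complex ball of constant radius about the initial data. The existence theorem for holomorphic ODEs therefore gives a holomorphic solution on a disc of constant radius, with
\[
\|y^\star_u-y\|+\|J^\star_u-I\|\lesssim|u| .
\]
By Cauchy's inequality, its derivative of order $K+1$ is $O(1)$ on $[0,\eta]$. Interpolating its first derivative at the $K$ nodes thus makes an error $O(\eta^K)$; for this, apply the scalar remainder formula to each linear functional of norm one. Integrating, we get for $u\in[0,\eta]$
\begin{equation}\label{eq:quad}
\begin{aligned}
y^\star_u&=y+\sum_i\gamma_i(u)\,b_{u_i}(y^\star_{u_i})+O(\eta^{K+1}),\\
J^\star_u&=I+\sum_i\gamma_i(u)\,\nabla b_{u_i}(y^\star_{u_i})J^\star_{u_i}+O(\eta^{K+1}).
\end{aligned}
\end{equation}
Moreover, $\partial_u\log\det J_u^\star=\operatorname{div}b_u(y^\star_u)$ by Liouville's formula, while \eqref{eq:cont} gives $\partial_u[\log\rho_u(y_u^\star)]=-\operatorname{div}b_u(y^\star_u)$. Hence
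\begin{equation}\label{eq:transport}
\rho_\eta(y^\star_\eta)\det J^\star_\eta=\rho_0(y).
\end{equation}

\paragraph{Step 3: confining the iterates.}
Let $w_n=\sup_{u\in[0,\eta]}\|y^{(n)}_u-y\|$. The initial guess can be far from $y$, but Lemma~\ref{lem:typical} gives $w_0\le\eta\|y\|\le\eta T^C$. The same lemma and \eqref{eq:y} give $w_{n+1}\le C\eta(1+w_n)+C\xi$. Since $C\eta\le T^{-1/3}$ by \eqref{eq:eta},
\begin{equation}\label{eq:confine}
w_n\le T^{-n/3}w_0+C(\eta+\xi),\qquad0\le n\le N.
\end{equation}
So there is a constant $n_0$ such that $w_n\le C(\eta+\xi)\le r$ for $n_0\le n\le N$. From round $n_0$ on, Lemma~\ref{lem:analytic} therefore applies to all iterates. In each earlier round, \eqref{eq:J} and Lemma~\ref{lem:typical} show that $1+\sup_u\|J^{(n)}_u\|$ grows by a factor of at most $T^C$. Hence $\sup_u\|J^{(n_0)}_u\|\le T^C$.

\paragraph{Step 4: contracting the error.}
Define
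\[
e_n=\sup_{u\in[0,\eta]}\Big\{\|y^{(n)}_u-y^\star_u\|+d\,\|J^{(n)}_u-J^\star_u\|\Big\}.
\]
Let $n_0\le n<N$. At each node, whose index we omit, Lemma~\ref{lem:analytic} gives $\|b(y^{(n)})-b(y^\star)\|\lesssim e_n$ and
\[
\|\nabla b(y^{(n)})J^{(n)}-\nabla b(y^\star)J^\star\|\le\|\nabla b(y^{(n)})\|\,\|J^{(n)}-J^\star\|+\|\nabla b(y^{(n)})-\nabla b(y^\star)\|\,\|J^\star\|\lesssim e_n .
\]
Also $\|J^{(n)}\|\le2+e_n$. Subtracting \eqref{eq:quad} from \eqref{eq:y} and \eqref{eq:J}, we obtain
\[
e_{n+1}\le Cd\eta\,e_n+C\xi(2+e_n)+Cd\eta^{K+1}\le\tfrac12e_n+C(\xi+d\eta^{K+1}),
\]
because $d\eta$ and $c$ are small. Step 3 gives $e_{n_0}\le T^C$. So if $C_3$ is large enough,
\begin{equation}\label{eq:eN}
e_N\lesssim T^{-K-1}+d\eta^{K+1}+\xi .
\end{equation}

\paragraph{Step 5: bounding $\TV(q_1,p_1)$.}
For $y\in G$, the function $\log\rho_\eta$ is $O(1)$-Lipschitz on the ball of radius $r$ about $y$, and $\|(J^\star_\eta)^{-1}J^{(N)}_\eta-I\|\le2e_N/d$. Therefore \eqref{eq:transport} gives
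\[
Q(y)=\frac{\rho_\eta(y^{(N)}_\eta)}{\rho_\eta(y^\star_\eta)}\,\big|\det\big((J^\star_\eta)^{-1}J^{(N)}_\eta\big)\big|\ge e^{-Ce_N}\Big(1-\frac{2e_N}{d}\Big)_+^d\ge1-(C+2)e_N .
\]
By Lemma~\ref{lem:typical} and Markov's inequality, $\Prob(Y\notin G)\le T^{-K-1}+\E\xi(Y)/c$. So if $\Phi$ is injective on a Borel set $A\subset G$, then \eqref{eq:onestep} and \eqref{eq:eN} yield
\begin{equation}\label{eq:final}
\TV\big((\Phi_t)_\#q_t,q_{t-1}\big)\lesssim T^{-K-1}+d\eta^{K+1}+\E\xi(Y)+\Prob(Y\in G\setminus A).
\end{equation}
Write $\xi_t$ for the random variable $\xi(Y)$ of step $t$, and put
\[
\overline\varepsilon=\sqrt{d\log^4T}\,\esc+d(\log^{3/2}T)\,\ejac .
\]
By \eqref{eq:xi}, Lemma~\ref{lem:schedule} and Assumptions~\ref{as:score} and~\ref{as:jac}, with a constant that now also depends on $C_3$,
\begin{equation}\label{eq:xisum}
\sum_t\E\xi_t^2\lesssim\kappa^2TN\big(L\esc^2+d^2\ejac^2\big)\lesssim\overline\varepsilon^2/T .
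\end{equation}
Thus $\sum_t\E\xi_t\lesssim\overline\varepsilon$ by Cauchy--Schwarz. In case (a) we take $A=G$ and sum \eqref{eq:final} in \eqref{eq:telescope}. By \eqref{eq:eta},
\[
\TV(q_1,p_1)\lesssim Td\Big(\frac{d\log^2T}{T}\Big)^{K+1}+\overline\varepsilon,
\]
which is \eqref{eq:main}.

In cases (b)--(d), the last term of \eqref{eq:final} is handled by the next lemma, proved in Appendix~\ref{app:inj}.

\begin{lemma}\label{lem:inj}
In cases (b)--(d), $\Phi$ is injective on a Borel set $A\subset G$ with
\[
\Prob(Y\in G\setminus A)\lesssim T^{-K-1}+(d^2+N)\,\E\xi(Y)^2 .
\]
\end{lemma}

By \eqref{eq:xisum} and $d^2+N\lesssim T$, these terms sum to $O(T^{-K}+\overline\varepsilon^2)$. This suffices, since \eqref{eq:main} is trivial when $\overline\varepsilon>1$. \qed

\section{Discussion and future directions}

In the units of Section~\ref{sec:analysis}, one step of the sampler is a collocation step of length $\eta$ for a bounded analytic vector field. Its local error is $\eta^{K+1}$, the determinant costs a factor $d$, and there are $T$ steps. This accounts for the first term of \eqref{eq:main}. The requirement that $T$ exceed $d^2$ comes from the contraction factor $d\eta$ in Step 4.

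Two questions remain. We have not tracked the dependence on $K$, which would be needed to recover the growing-order result of \citet{wei2026higher}. For the original initial guess, we also do not know the largest data radius for which Assumptions~\ref{as:score} and~\ref{as:jac} suffice; there is a gap between case (c) and Proposition~\ref{prop:counter}.

\appendix

\section{Proofs of technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:schedule}}

Let $g_t=\min\{\beta_1(1+\kappa)^t,1\}$. We claim that $1-\overline\alpha_t\ge g_t/4$. This is clear if $t=1$ or $\overline\alpha_{t-1}\le1/2$. Otherwise, by induction,
\[
1-\overline\alpha_t=1-\overline\alpha_{t-1}+\kappa g_t\overline\alpha_{t-1}\ge(1-\kappa)g_t/4+\kappa g_t/2\ge g_t/4 .
\]
Since $\alpha_t\ge1/2$, this gives $\eta\le8\kappa L$.

Next, $(1+\kappa)^{T/2}\ge T^{c_1/4}\ge1/\beta_1$, so $\beta_t=\kappa$ for $t\ge T/2$, and $\overline\alpha_T\le T^{-c_1/2}$. By convexity and the formula for Gaussian relative entropy,
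\[
\mathsf{KL}(q_T\,\|\,p_T)\le\overline\alpha_T(T^{2c_R}+d)/2\le T^{-2K}.
\]
Pinsker's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:typical}}

Let $M=T^{c_R+c_0/2}+T$. With probability at least $1-2de^{-T^2/2}$, the vector $Y=U+\sqrt LZ$ lies in the cube $[-\sqrt LM,\sqrt LM]^d$. The part of this cube where $f_0<e^{1-L}$ has $\rho_0$-mass at most $M^de^{1-L}$. This proves the first claim if $C_4$ is large enough.

If $\|y\|>R+2L$, then $f_0(y)\le e^{-2L}$, so $y$ is not typical.

Now let $y$ be typical and $V=V(u)\in[L/2,L]$. Let $\E'$ and $\mathsf{Cov}'$ refer to the law of $U$ given $U+\sqrt VZ=y+w$. Differentiating the Gaussian kernel gives
\[
\nabla\log\rho_u(y+w)=-\frac{\E'[y+w-U]}{V},\qquad\nabla^2\log\rho_u(y+w)=-\frac IV+\frac{\mathsf{Cov}'(U)}{V^2}.
\]
The second formula bounds $\nabla b_u$. To use the first, note that $\E'\exp(\|y+w-U\|^2/(2V))=1/f_u(y+w)$. Also, by Jensen's inequality,
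\[
f_u(y+w)\ge\E\,e^{-2\|y-U\|^2/L-2\|w\|^2/L}\ge f_0(y)^4e^{-2\|w\|^2/L}.
\]
Applying Jensen's inequality once more,
\[
\|\nabla\log\rho_u(y+w)\|^2\le\frac2V\log\frac1{f_u(y+w)}\le\frac4L\Big(4L+\frac{2\|w\|^2}{L}\Big)\le16(1+\|w\|)^2 .
\]
Since $m(u)\ge1$, the bound on $b_u$ follows. \qed

\subsection{Proof of Lemma~\ref{lem:analytic}}

Let $\E_y$ denote expectation given $U+\sqrt LZ=y$, and put $\zeta=(y-U)/L$. Then $\E_ye^{L\|\zeta\|^2/2}=1/f_0(y)\le e^L$, so $\E_ye^{\|\zeta\|^2/2}\le e$ by Jensen's inequality. Put
\[
\delta=\frac L{V(u)}-1=\frac{u}{L-(1-\tau_0)u}.
\]
Dividing the two Gaussian kernels gives
\[
\frac{\rho_u(y+w)}{\rho_0(y)}=\E_ye^\Lambda,\qquad
\Lambda=\frac d2\log(1+\delta)-\frac{L\delta}{2}\|\zeta\|^2-(1+\delta)\Big(\zeta^\top w+\frac{w^\top w}{2L}\Big).
\]
As $\zeta$ is bounded, $\E_ye^\Lambda$ is holomorphic for complex $|u|,\|w\|<2r\le1/2$. On this set $|\delta|\le4r/L$. Since $d\le L$, we get $|\Lambda|\le\theta(1+\|\zeta\|^2)/2$, where $\theta$ is an absolute multiple of $r$. Choose $r$ so that $\theta\le e^{-3/2}/2$. By convexity of the exponential,
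\[
|\E_ye^\Lambda-1|\le\E_y\big[e^{|\Lambda|}-1\big]\le\theta\,\E_ye^{(1+\|\zeta\|^2)/2}\le\tfrac12 .
\]
So the principal logarithm of $\E_ye^\Lambda$ is holomorphic and has modulus at most $1$.

For $|u|,\|w\|\le r$ and unit vectors $v_1,\dots,v_k$, apply Cauchy's inequality at the points $w+\sum_jz_jv_j$ with $|z_j|\le r/(2k)$. It bounds the $k$-th derivative in $w$ by $(2k/r)^k$, in every dimension. Taking $k=1,2,3$ and using $|m(u)|\ge1/2$ proves the last claim. \qed

\section{Proof of Lemma~\ref{lem:inj}}\label{app:inj}

\paragraph{Case (b).}
Here $\xi=0$. Steps 2--4 give $\|\Phi(y)-y\|\lesssim\eta$ and $\|\nabla\Phi(y)-I\|\le1/2$ at every typical point. Take $A=\{f_0\ge e^{1-L}\}$, which has the required mass by Lemma~\ref{lem:typical}. Two points of $A$ with the same image are at distance $O(\eta)$. By Lemma~\ref{lem:analytic}, the segment between them consists of typical points. Hence $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz on the segment, and the two points coincide.

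\paragraph{Cases (c) and (d).}
Let $\mathcal Mg(z)$ be the supremum of the averages of $|g|$ over Euclidean balls centered at $z$. We use Stein's theorem that $\|\mathcal Mg\|_{L^2(\R^d)}\le C\|g\|_{L^2(\R^d)}$ with $C$ independent of $d$ \citep[Theorem~A]{stein1983}.

Let $\delta=r/(16d)$, let $c'\le c$ be a small constant, and put $A_0=\{y\in G:\xi(y)\le c'/d\}$. By Chebyshev's inequality, $\Prob(Y\in G\setminus A_0)\lesssim d^2\,\E\xi(Y)^2$. In case (d) we have $w_0=0$. In case (c), every typical point satisfies
\[
w_0\le\frac{\tau_0\eta}{L}(R+2L)\le8\kappa\sqrt L\,\frac{T}{d^{3/2}\log^2T}+2\eta\lesssim\frac1{d\sqrt{\log T}} .
\]
So \eqref{eq:confine}, and induction in \eqref{eq:J}, show that for $y\in A_0$ and all $n\le N$ and $u\in[0,\eta]$,
\begin{equation}\label{eq:near}
\|y^{(n)}_u-y\|\le\delta,\qquad\|J^{(n)}_u-I\|\le\frac1{2d},\qquad|\det J^{(n)}_u|\ge\frac12 .
\end{equation}

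Let $g_i(z)=d\eta\,\|\nabla E_i(z)\|\,\rho_0(z/\lambda_{u_i})^{1/2}$. The terms with $n=0$ in \eqref{eq:xi} show that $\int g_i^2\le\E\xi(Y)^2$. Define
\[
A_{n+1}=\big\{y\in A_n:\ \mathcal Mg_i(y^{(n)}_{u_i})\le c'\rho_0(y)^{1/2}\text{ for all }i\big\}.
\]
We claim that if $y,\tilde y\in A_n$ and $\|y-\tilde y\|\le2\delta$, then their iterates satisfy
\begin{equation}\label{eq:lip}
\big\|(y^{(n)}_u-y)-(\tilde y^{(n)}_u-\tilde y)\big\|\le\tfrac12\|y-\tilde y\|\qquad\text{for all }u\in[0,\eta].
\end{equation}

This is clear for $n=0$. Assume it for $n$, and take $y,\tilde y\in A_{n+1}$ with $\|y-\tilde y\|\le2\delta$. Put $z=y^{(n)}_{u_i}$, $\tilde z=\tilde y^{(n)}_{u_i}$ and $\ell=\|z-\tilde z\|$, so that $\ell\le\frac32\|y-\tilde y\|\le3\delta$. Every $v$ in the ball $B(z,(d+1)\ell)$ satisfies
\[
\|v/\lambda_{u_i}-y\|\le2\|v-y^{(0)}_{u_i}\|\le2(6d\delta+2\delta)\le r ,
\]
so $\rho_0(v/\lambda_{u_i})\ge\rho_0(y)/e$ by Lemma~\ref{lem:analytic}. Hence for every $\varrho\le(d+1)\ell$, the average of $\|\nabla E_i\|$ over $B(z,\varrho)$ is at most $2c'/(d\eta)$. Integrating along rays from $z$, the average of $\|E_i-E_i(z)\|$ over $B(z,\varrho)$ is at most $2c'\varrho/(d\eta)$. The same holds at $\tilde z$.

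Now $B(z,d\ell)\subset B(\tilde z,(d+1)\ell)$, and the ratio of their volumes is at most $e$. Averaging the inequality $\|E_i(z)-E_i(\tilde z)\|\le\|E_i(v)-E_i(z)\|+\|E_i(v)-E_i(\tilde z)\|$ over $v\in B(z,d\ell)$ gives
\[
\|E_i(z)-E_i(\tilde z)\|\le Cc'\ell/\eta .
\]
Also $\|b_{u_i}(z)-b_{u_i}(\tilde z)\|\lesssim\ell$ by Lemma~\ref{lem:analytic}. By \eqref{eq:y}, the left side of \eqref{eq:lip} for $n+1$ is at most $C(c'+\eta)\|y-\tilde y\|$. This proves the claim.

By \eqref{eq:near} and \eqref{eq:lip}, the map $y\mapsto y^{(n)}_u$ is injective on $A_n$. The area formula and Stein's theorem now give
\[
\Prob(Y\in A_n\setminus A_{n+1})\le\frac1{c'^2}\sum_i\int_{A_n}\mathcal Mg_i(y^{(n)}_{u_i})^2\,\mathrm dy\le\frac2{c'^2}\sum_i\int(\mathcal Mg_i)^2\lesssim\E\xi(Y)^2 .
\]
Sum over $n<N$ and take $A=A_N$. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

When the data lie far from the origin, the first three iterates visit disjoint regions. We place errors in these regions that successively amplify a fine staircase, until the step map stacks many intervals on top of each other.

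\paragraph{The recursion.}
Choose $t$ with $\tau_0\in[1/3,2/3]$, and put $h=\eta/L$. Since $\tau_0\le\beta_1+T\beta_t$, we have $1/(4T)\le\beta_t\le h\le8\kappa$. All scores will be exact except $s_{\tau_{t,1}}$. Let $z=y-U$ and $z^{(n)}=y^{(n)}_\eta-U$. Here $b_u(y)=-z/(2m(u)^2V(u))$, so \eqref{eq:y} reads
\[
z^{(n+1)}=(1-h/4)z+az^{(n)}+E(z^{(n)}),\qquad z^{(0)}=\lambda_\eta z+\nu .
\]
In this formula $a\in[-h/2,-h/8]$ and $\nu=(\lambda_\eta-1)U$, and we are free to choose the function $E=\frac\eta2E_1(U+\cdot\,)$. Note that $|a^2\nu|\gtrsim h^3T^{c_R}\gtrsim T^2$. Define $\mu_0=\lambda_\eta$ and $\mu_{n+1}=1-h/4+a\mu_n$, so that $\mu_n\in[1/2,1]$.

\paragraph{The staircase.}
Let $\theta=2^{-T}$ and $\ell=\theta^3$. Call the intervals $[k\ell,k\ell+\theta^7\ell]$, $k\in\mathbb Z$, \emph{walls}, and call the gap after the $k$-th wall the $k$-th \emph{cell}. Let $\chi:\R\to[0,1]$ be smooth, $\ell$-periodic and zero off the walls, with mean $\theta^7/2$. Put
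\[
\varphi_0(z)=\theta^{-3}\int_0^z\chi,\qquad\varphi_1=\theta^{-3}\varphi_0,\qquad H(z)=\mu_Nz+a^N\nu+a^{N-1}\varphi_0(z)+a^{N-2}\varphi_1(z).
\]
Then $H(z+\ell)=H(z)+\sigma$ for a constant $\sigma$ with $|\sigma|\le2\ell$. Let $\omega$ be the smooth function that equals $\sigma\cdot(k\bmod\theta^{-1})$ on the $k$-th cell and whose derivative on each wall is a multiple of $\chi$. Thus $|\omega|\le2\theta^2$ and $|\omega'|\le4\theta^{-8}\chi$. Set
\[
\varphi_2=-a^{3-N}\omega,\qquad F_n(z)=\mu_nz+a^n\nu+\sum_{0\le j<\min\{n,3\}}a^{n-1-j}\varphi_j(z).
\]
We have $|a|^{3-N}\le e^{O(\log^2T)}\le\theta^{-1}$. So on $W=[-T,T]$, for $j=0,1,2$,
\begin{equation}\label{eq:stair}
|\varphi_j|\le2T\theta,\qquad|\varphi_j'|\le4\theta^{-3(j+1)}\chi,\qquad F_j'\ge\tfrac12\max\{1,\theta^{-3j}\chi\}.
\end{equation}

Each $F_n(W)$ lies within $T+1$ of $a^n\nu$. The intervals $I_j=a^j\nu+[-2T,2T]$, $j=0,1,2$, are disjoint from each other, from $W$, and from $F_n(W)$ for $n\ge3$. Define $E=\varphi_j\circ F_j^{-1}$ on $F_j(W)$. Extend it to a $C^1$ function supported in $I_0\cup I_1\cup I_2$, with $|E|\le1$ and $|E'|\lesssim\theta^{-3}$. By induction, $z^{(n)}=F_n(z)$ for all $z\in W$ and $n\le N$.

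\paragraph{The estimation errors are small.}
For $z\in W$, \eqref{eq:stair} gives $|E(z^{(n)})|\le2T\theta$. It also gives $|E'(z^{(n)})|\le8\theta^{-3}$, and this derivative vanishes unless $z$ is in a wall. Under $q_t$ we have $z\sim\mathcal N(0,L)$. The walls then have probability $O(\theta^7)$, and the complement of $W$ has probability at most $2e^{-T^2/(2L)}\le\theta^7$. So both errors have mean square $O(\theta)$.

Step $t-1$ evaluates the perturbed score only at its starting point. Under $q_{t-1}$, this point lies in $W$, where $E=0$, except with probability at most $\theta^7$. Returning to the original variables costs a factor polynomial in $T$. Hence we may take $\esc,\ejac\le T^C\sqrt\theta$, and the right side of \eqref{eq:main} tends to $0$.

\paragraph{The output is far from the target.}
The steps before step $t$ use exact scores, so the proof of case (b) gives $\TV(p_t,q_t)\to0$. With probability tending to one, the coordinate $z$ of $Y_t$ therefore lies in $W$ and in a cell. On the $k$-th cell,
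\[
F_N(z)=H(z)-\omega(z)=H\big(z-(k\bmod\theta^{-1})\ell\big).
\]
So each block of $\theta^{-1}$ cells is mapped into a single interval of length at most $\ell$. The cells in $W$ are thus mapped into a set of Lebesgue measure $O(T\theta)$, on which $E=0$.

On this set the remaining steps are affine, each with slope at most $1+8\kappa$ in the variable $x$. Hence $Y_1$ lies in a fixed set of measure at most $T^C\theta$, with probability tending to one. The density of $q_1$ is at most $T^{c_0/2}$, so $\TV(q_1,p_1)\to1$. \qed

\begin{thebibliography}{99}

\bibitem[Crippa and De~Lellis(2008)]{crippa2008}
G.~Crippa and C.~De~Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.}, 616:15--46, 2008.

\bibitem[Gao and Jiao(2026a)]{gao2026local}
Y.~Gao and Y.~Jiao. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145, 2026.

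\bibitem[Gao and Jiao(2026b)]{gao2026regularity}
Y.~Gao and Y.~Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.

\bibitem[Gatmiry et~al.(2026)]{gatmiry2026}
K.~Gatmiry, S.~Chen, and A.~Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.

\bibitem[Haj{\l}asz(1996)]{hajlasz1996}
P.~Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.}, 5:403--415, 1996.

\bibitem[Huang et~al.(2025)]{huang2025fast}
D.~Z. Huang, J.~Huang, and Z.~Lin. Fast convergence for high-order ODE solvers in diffusion probabilistic models. arXiv:2506.13061, 2025.

\bibitem[Li et~al.(2025)]{li2025faster}
G.~Li, Y.~Zhou, Y.~Wei, and Y.~Chen. Faster diffusion models via higher-order approximation. arXiv:2506.24042, 2025.

\bibitem[Liang et~al.(2025)]{liang2025low}
J.~Liang, Z.~Huang, and Y.~Chen. Low-dimensional adaptation of diffusion models: Convergence in total variation. arXiv:2501.12982, 2025.

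\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Stein and Str\"omberg(1983)]{stein1983}
E.~M. Stein and J.-O. Str\"omberg. Behavior of maximal functions in $\R^n$ for large $n$. \emph{Ark. Mat.}, 21:259--269, 1983.

\bibitem[Wang and Zhang(2026)]{wang2026score}
S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

\bibitem[Wei and Huang(2026)]{wei2026higher}
B.~Wei and M.~Huang. Higher-order diffusion sampling via Chebyshev interpolation and Gauss--Seidel iterations. arXiv:2606.10353, 2026.

\bibitem[Zhou et~al.(2026)]{zhou2026flow}
Y.~Zhou, L.~Zheng, Y.~Chen, and G.~Li. Flow matching from non-Gaussian sources: A theory of efficient sampling. arXiv:2611.26407, 2026.

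\end{thebibliography}

\end{document}
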